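\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\one}{\mathbf 1}
\newcommand{\tod}{\overset{\mathcal D}{\longrightarrow}}

\begin{document}

\begin{center}
{\bf\large Optimal Tests and Detection Thresholds for Heteroscedasticity\\ in High-dimensional Regressions}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Existing tests for heteroscedasticity keep their size when the number $p$ of covariates is close to the sample size $n$, but their power collapses. This paper determines how much power any test can have. For a Gaussian design with unknown covariance and an error variance depending on an unknown linear index, we find the exact asymptotic maximin power at all growth rates of $p$ and $n-p$. Heteroscedasticity of fixed strength can be detected consistently if and only if $n-p\gg n^{3/4}$ when the errors are known to be normal, and if and only if $n-p\gg n^{4/5}$ when their distribution is unknown. The second envelope is attained by a corrected Breusch-Pagan test, which is valid for non-normal and skewed errors as soon as $p$ and $n-p$ diverge. The first is attained by combining this test with the coefficient-of-variation test of Li and Yao, which is optimal by itself when $p/n\to1$. Against arbitrary variance profiles, no design matrix can improve on the threshold $n^{3/4}$.
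\end{abstract}

\section{Introduction}

Suppose that $n$ observations follow the linear model
\begin{equation}\label{model}
y_i=X_i\beta+\varepsilon_i,\qquad \varepsilon_i=\sigma_i\eta_i,\qquad i=1,\ldots,n,
\end{equation}
where $X_i$ is a row of $p$ covariates, the $\eta_i$ are i.i.d.\ with mean zero and variance one, and $\sigma_i$ may depend on $X_i$. The hypothesis of homoscedasticity is
\begin{equation}\label{null}
H_0:\ \sigma_1^2=\cdots=\sigma_n^2 .
\end{equation}
We ask how many residual degrees of freedom $k=n-p$ are needed to detect a departure from (\ref{null}), and which test uses them best.

For fixed $p$ the standard procedures are those of \citet{BP} and \citet{White}. \citet{Koenker} studentised the former to make it valid without normality, and \citet{Ham} proved the asymptotic optimality of the robust tests of \citet{Bickel}. \citet{LY} showed by simulation that the Breusch-Pagan and White tests fail when $p$ is comparable to $n$. They proposed a coefficient-of-variation test (CVT), whose null limit under normal errors and a Gaussian design requires only $k\to\infty$. \citet{BPY} obtained its limit for fixed designs and symmetric errors when $p/n\to y<1$, with a centring that involves the error kurtosis. \citet{Shinkyu} applied it to Lasso residuals under sparsity, and \citet{ZZ} extended the Newey-Powell test to the proportional regime.

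These results concern particular statistics, and they leave two questions open. First, the power of the CVT is close to its size at $p/n=0.9$ in many of the simulations of \citet{LY}. \citet{Shinkyu} attributes this to the instability of least squares, so one may hope that another test does much better. Second, the CVT measures the kurtosis of the residuals and therefore confuses heteroscedasticity with heavy tails. One would like to know what it costs to separate the two.

In this paper we answer both questions, with exact constants. Let $\rho$ be the coefficient of variation of $\sigma_i^2$, and let $a\ne0$ be its correlation with the linear index on which it depends. Put
\begin{equation}\label{lambdas}
\lambda_1=\sqrt{\frac38}\;\frac{\rho^2k^2}{n^{3/2}},\qquad
\lambda_2=\frac{a^2\rho^2\,k^{5/2}}{\sqrt8\;n^{3/2}p^{1/2}} .
\end{equation}
The best power that a test of level $\alpha$ can guarantee is asymptotically
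\[
\Phi\Big(\sqrt{\lambda_1^2+\lambda_2^2}-z_\alpha\Big)\ \text{ for normal errors},\qquad
\Phi(\lambda_2-z_\alpha)\ \text{ for an unknown error law},
\]
where $z_\alpha=\Phi^{-1}(1-\alpha)$. Thus the loss of power near $p=n$ belongs to the problem and not to least squares. It is complete at $k\ll n^{3/4}$ in the first case, and already at $k\ll n^{4/5}$ in the second.

The exponents have an informal explanation. A standardised residual behaves like $\sqrt c\,\varepsilon_i+\sqrt{1-c}\,z_i$, where $c=k/n$ and $z_i$ is independent normal noise. A test that is quadratic in the squared residuals therefore sees a signal of order $c^2\rho^2$ per direction. With normal errors all $n$ directions of $\mathbb R^n$ are informative, and the signal-to-noise ratio is $c^2\rho^2\sqrt n$. With an unknown error law, variances that are scattered independently of the design are part of the null. The alternative then differs from the null only in that its linear part avoids the $k$ directions orthogonal to the covariates. For $k\ll n$ the ratio drops to $c^2\rho^2\sqrt k$.

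The closest lower bounds known to us are those of \citet{KK}, who find minimax rates in univariate nonparametric regression. They also show that an arbitrary variance profile cannot be detected when the noise law is unknown. The residuals in (\ref{model}) are $k$ linear measurements of $n$ errors, which relates our problem to learning a prior from few measurements. There \citet{FSWW} find the sample complexity $n^{1-o(1)}$, in our notation, and show that $n^{2/3}$ measurements suffice for a third moment. We know of no earlier power envelope or detection threshold for (\ref{null}) with $p$ of the order of $n$. Our proofs borrow the Haar representation of the residuals from \citet{LY}, a prior on covariance matrices from \citet{KS}, and a random walk from \citet{LM}. The main step avoids likelihood ratios. We join the null to the alternative by a path of mixtures and derive a differential inequality for the power of an arbitrary test, in the spirit of differential proofs of Gaussian isoperimetry \citep{BL}.

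Section 2 states the results. Section 3 compares them with published simulations, and Section 4 concludes. The proofs are in the Appendix.

\section{Main results}

Let $N$ and $N'$ denote independent standard normal variables. We work under the following conditions.
\begin{itemize}
\item Assumption (a): The rows $X_i$ of the design $X$ are i.i.d.\ $\mathcal N(0,\Sigma)$. The matrix $\Sigma>0$ and the vector $\beta$ are unknown and unrestricted.
\item Assumption (b): The $\eta_i$ are independent of $X$. Their law belongs to the class $\mathcal F$ defined by $E\eta=0$, $E\eta^2=1$, $E\eta^4\ge1+1/K$ and $E|\eta|^5\le K$.
\item Assumption (c): $\sigma_i^2=\sigma^2\{1+\rho\,h(X_i\theta)\}$, where $\sigma>0$ and $\theta$ are unknown and $\theta'\Sigma\theta=1$. The fixed function $h$ is bounded, has two bounded continuous derivatives, and satisfies $Eh(N)=0$ and $Eh^2(N)=1$. Moreover $0\le\rho\le\rho_0$, where $1+\rho_0\inf h>0$.
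\item Assumption (d): As $n\to\infty$, both $p\to\infty$ and $k=n-p\to\infty$.
\end{itemize}
The constant $K$ is fixed, and large enough for $\mathcal F$ to contain the law of $\{1+\rho h(N)\}^{1/2}N'$ for all $\rho\le\rho_0$. The null hypothesis is $\rho=0$. All parameters, including $\rho$ and the law of $\eta_i$, may vary with $n$. We set $a=E\{Nh(N)\}$, define $\lambda_1,\lambda_2$ by (\ref{lambdas}), and write $c=k/n$, $d=p/n$.

Let $P=X(X'X)^{-1}X'$ and $Q=I-P$, and let $e=Qy$ be the vector of residuals. Put $r=\sqrt n\,e/|e|$ and $w_i=r_i^2-1$.

\subsection{A corrected Breusch-Pagan test}

Define
\[
T=\frac{|w|^2}{n},\qquad R^2=\frac{w'Pw}{|w|^2},\qquad \hat\gamma=\frac1n\sum_{i=1}^nr_i^3 .
\]
Here $T$ is the statistic of the CVT, and $nR^2$ is Koenker's form of the Breusch-Pagan statistic for a model without intercept. We standardise them as
\begin{equation}\label{Zs}
Z_1=\sqrt{\frac n{24}}\,(T-2),\qquad
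Z_2=\sqrt{\frac{n}{2cd}}\;\frac{T\,(R^2-d)}{\sqrt{T^2+16\,(p/k)\,\hat\gamma^2}} .
\end{equation}
The \emph{corrected Breusch-Pagan test} (CBP) rejects when $Z_2>z_\alpha$. It differs from the usual $\chi^2_p$ calibration in two ways. The factor $c$ in the variance is the many-regressor correction familiar from tests on regression coefficients \citep{Ana}. The term in $\hat\gamma$ accounts for skewed errors.

\begin{theorem}\label{th1}
Let Assumptions (a)-(d) hold. Let $\gamma$ and $\kappa$ be the third and fourth cumulants of $\varepsilon_1/\sigma$, and put $\omega^2=(2+c^2\kappa)^2+16c^2d\gamma^2$.
\begin{itemize}
\item[(i)] We have $Z_2=(2\lambda_2/\omega)\{1+o_P(1)\}+O_P(1)$. If $\lambda_2=O(1)$, in particular under $H_0$, then $Z_2-2\lambda_2/\omega\tod\mathcal N(0,1)$.
\item[(ii)] Let the $\eta_i$ be normal. Then $Z_1=\lambda_1\{1+o_P(1)\}+O_P(1)$. If $\lambda_1+\lambda_2=O(1)$, then $(Z_1-\lambda_1,\,Z_2-\lambda_2)\tod\mathcal N(0,I_2)$.
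\end{itemize}
\end{theorem}

Since the parameters may vary with $n$, the size of the CBP tends to $\alpha$ uniformly over $\mathcal F$. The quantity $\omega$ stays between two positive constants. When $p/n\to1$ it tends to $2$, so the power no longer depends on the error law.

Theorem \ref{th1} rests on an exact representation, which holds for every error law.

\begin{lemma}\label{le1}
Let Assumptions (a)-(c) hold with $p\ge3$ and $k\ge2$, and put $\xi=X\theta$. Take
\[
z\sim\mathcal N(0,I_n),\qquad b_1\sim{\rm Beta}\big(\tfrac k2,\tfrac{p-1}2\big),\qquad b_2\sim{\rm Beta}\big(\tfrac{k-1}2,\tfrac{p-2}2\big),
\]
independent of each other and of $(\xi,\varepsilon)$. Given linearly independent $\xi$ and $\varepsilon$, let $x_1,x_2,x_3$ be the Gram-Schmidt vectors of $\xi,\varepsilon,z$, scaled to length $\sqrt n$. Then $(r,R^2)$ can be represented in law by $r=\sqrt{b_1}\,x_2+\sqrt{1-b_1}\,x_3$ and
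\begin{align}
T(R^2-d)={}&(T-m_2^2)(c-b_2)+m_2^2(c-b_1)-2\sqrt{b_1(1-b_1)}\,m_2m_3\nonumber\\
&+b_2m_1^2+(b_1+b_2-1)m_3^2,\label{exact}
\end{align}
where $m_j=w'x_j/n$.
\end{lemma}

\subsection{The power envelope}

A test is any measurable function of $(X,y)$ with values in $[0,1]$. It may depend on $h$ and $\rho$. Its \emph{guaranteed power} is the infimum of its power over $(\beta,\sigma,\Sigma,\theta)$, for the given $h$ and $\rho$ and for normal $\eta_i$. Fix $\alpha\in(0,1)$. Let $\pi_{\rm N}$ be the supremum of the guaranteed power over tests of level $\alpha$ under $H_0$ with normal errors. Let $\pi_{\rm U}$ be the supremum over tests of level $\alpha$ under $H_0$ for every error law in $\mathcal F$.

\begin{theorem}\label{th2}
Let Assumptions (a)-(d) hold and $a\ne0$. Then
\begin{equation}\label{env}
\pi_{\rm N}=\Phi\Big(\sqrt{\lambda_1^2+\lambda_2^2}-z_\alpha\Big)+o(1),\qquad
\pi_{\rm U}=\Phi(\lambda_2-z_\alpha)+o(1).
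\end{equation}
The second value is attained asymptotically by the CBP. The first is attained by the test that rejects when
\[
\sqrt3\,Z_1+a^2\sqrt{k/p}\;Z_2>z_\alpha\sqrt{3+a^4k/p}.
\]
The statements on $\pi_{\rm N}$ also hold for $a=0$ if $k=O(p)$.
\end{theorem}

\begin{corollary}\label{cor}
Fix $\rho>0$ and $h$ with $a\neq0$. Then $\pi_{\rm N}\to1$ if and only if $k/n^{3/4}\to\infty$, and $\pi_{\rm N}\to\alpha$ if and only if $k/n^{3/4}\to0$. The same holds for $\pi_{\rm U}$ with $n^{4/5}$ in place of $n^{3/4}$.
\end{corollary}

The corollary is immediate from (\ref{lambdas}) and (\ref{env}). We note three further consequences of Theorems \ref{th1} and \ref{th2}.

First, the squared shift of the CVT is the fraction $3/(3+a^4k/p)$ of the optimal one. So under normality the CVT is asymptotically maximin among all tests when $p/n\to1$. Second, between the two thresholds the CVT detects the heteroscedasticity with probability tending to one, yet no test can tell it apart from homoscedastic errors with heavier tails. Third, suppose the error law is unknown under the alternative as well. The smallest detectable $\rho^2$ is then of order $n^{3/2}p^{1/2}/k^{5/2}$ in every dimension. If $p/n\to1$, the maximin power is still $\Phi(\lambda_2-z_\alpha)+o(1)$.

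The proof of Theorem \ref{th2} uses the fact that the power of any test based on the residuals is a very flat function of the variances. Let $U$ be an $n\times k$ matrix with $U'U=I_k$ and $UU'=Q$, and let $M=Q\circ Q$ be the entrywise square of $Q$.

\begin{lemma}\label{le2}
Fix $X$, a measurable $\psi:\mathbb R^k\to[0,1]$ and constants $0<s_-<s_+$. For $\eta\sim\mathcal N(0,I_n)$ put $F(s)=E\psi\{U'\diag(s)^{1/2}\eta\}$. Let $s\in[s_-,s_+]^n$ and $j\in\{1,2,3\}$.
\begin{itemize}
\item[(i)] For every array $A$ of order $j$, $|\langle A,\nabla^jF(s)\rangle|\le C\langle A,M^{\otimes j}A\rangle^{1/2}$.
\item[(ii)] Suppose that $\psi$ is invariant under positive scaling, that $k\ge\sqrt n$, and that $x'Mx\le Lc^2|x|^2$ for all $x\perp\one$. Then the Euclidean norm of the array $\nabla^jF(s)$ is at most $Cc^j$.
\end{itemize}
The constant $C$ depends only on $s_-$, $s_+$ and $L$.
\end{lemma}

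\subsection{Arbitrary designs and variance profiles}

We now drop the index structure and take normal $\eta_i$. Let $\mathcal S(\rho)$ be the set of profiles $s=(\sigma_1^2,\ldots,\sigma_n^2)$ with $\max_is_i\le3\min_is_i$ whose empirical coefficient of variation is at least $\rho$.

\begin{theorem}\label{th3}
(i) Let $n\ge16$ and $\rho\le1/6$, and let $X$ be any fixed matrix of rank $p<n$. Every test $\psi$ of (\ref{null}) with level $\alpha$ satisfies
\[
\inf_{\beta,\ s\in\mathcal S(\rho)}E_{\beta,s}\psi\le\alpha+C\,\frac{\rho^2k^2}{n^{3/2}},
\]
where $C$ is a universal constant.

(ii) Let Assumption (a) hold, and let $s\in\mathcal S(\rho)$ be an arbitrary function of $X$. If $\rho^2k^2/n^{3/2}\to\infty$, the power of the CVT tends to one.
\end{theorem}

Hence a Gaussian design together with the CVT is rate optimal among all pairs of a design and a test.

\section{Comparison with published simulations}

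Model 2 of \citet{LY} with one active covariate has $\sigma_i=\{1+0.5\sin(10X_{i1})\}^2$. It satisfies Assumption (c) with $\rho^2=0.996$ and with $a$ numerically zero. Table \ref{tab} compares $\Phi(\lambda_1-z_{0.05})$ with the powers of the CVT in Table 3 of their arXiv version. No new simulations were run.

\begin{table}[ht]
\centering\footnotesize
\caption{Asymptotic envelope and simulated power of the CVT at level 5\%.}\label{tab}
\begin{tabular}{|c|cc|cc|cc|}
\hline
 & \multicolumn{2}{c|}{$n=100$}&\multicolumn{2}{c|}{$n=500$}&\multicolumn{2}{c|}{$n=1000$}\\
$p/n$&envelope&CVT&envelope&CVT&envelope&CVT\\
\hline
0.5&0.452&0.304&0.961&0.819&0.999&0.972\\
0.7&0.137&0.114&0.338&0.310&0.536&0.469\\
0.9&0.057&0.050&0.066&0.071&0.073&0.073\\
\hline
\end{tabular}
\end{table}

The low powers at $p/n=0.9$ agree with the envelope. At $p/n=0.5$ the formula is optimistic; there $c\rho$, which tends to zero whenever $\lambda_1$ is bounded, is not small. As a rule of thumb for $k\ll n$, a power of 80\% at level 5\% requires $k\approx2.0\,n^{3/4}/\rho$ with normal errors, and $k\approx2.2\,(n/|a\rho|)^{4/5}$ with an unknown error law.

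\section{Conclusion and discussion}

A test for heteroscedasticity can have the right size as soon as $k\to\infty$, but it can have power only when $k$ is of order at least $n^{3/4}$, or $n^{4/5}$ without normality. Two explicit statistics attain the best possible power throughout.

The results have limits. Theorems \ref{th1} and \ref{th2} use a Gaussian design and a single index, and the analogue of the threshold $n^{4/5}$ for other designs is open. The lower bounds use that $\beta$ is unrestricted, so they do not contradict the gains available under sparsity. Those in Theorem \ref{th2} also use that $\Sigma$ is unknown; the least favourable $\Sigma$ has one small eigenvalue and a condition number of about $n/k$. Finally, we have not determined the optimal constant at non-normal alternatives when $k/n$ stays away from zero.

\appendix
\section{Technical proofs}

We take $\sigma=1$. We write $|\cdot|$ for the Euclidean norm of a vector, $\|\cdot\|_F$ for that of an array, and $\|\cdot\|$ for the operator norm. A bar denotes an average over $i=1,\ldots,n$, and $C$ is a constant not depending on $n$. Let $u_i'$ be the rows of $U$ and $q_i=Q_{ii}$. The rows of $M$ sum to $q_i$, so $\|M\|\le\max_iq_i$. Define
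\[
B=d^{-1}P-I=d^{-1}(cI-Q),\qquad \nu^2=\|B\|_F^2=nk/p=n^2c/p .
\]
Then $\tr B=0$, $\|B\|=\max(1,c/d)$, $\lambda_1=\sqrt{3/8}\,\rho^2c^2\sqrt n$ and $\lambda_2=a^2\rho^2c^2\nu/\sqrt8$.

Two standard facts are used repeatedly. Let $\varphi$ be the density of $\zeta\sim\mathcal N(0,I_k)$. For a tensor $S$ of order $m$, the Hermite polynomial $\mathcal H(S)=(-1)^m\langle S,\nabla^m\varphi(\zeta)\rangle/\varphi(\zeta)$ satisfies
\begin{equation}\label{herm}
E\,\mathcal H(S)^2\le m!\,\|S\|_F^2
\end{equation}
\citep[Chapter 3]{Janson}. Next, the group of maps $y\mapsto\tau y+Xb$, with $\tau>0$ and $b\in\mathbb R^p$, is solvable and hence amenable. In a dominated model the Hunt-Stein theorem \citep[Section 8.5]{LR} therefore replaces any test by an invariant one, whose rejection probability at each parameter lies between the infimum and supremum of the original over the orbit. An invariant test has the form $\psi(X,U'y)$ and is invariant under positive scaling of $U'y$.

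\subsection{Haar projections and related results}

Under Assumption (a), $Q$ is uniformly distributed over the projections of rank $k$, whatever $\Sigma$ is. Thus $q_1\sim{\rm Beta}(k/2,p/2)$. Given $q_1$, the vector $(Q_{1j})_{j\ge2}$ is uniform on the sphere of radius $\{q_1(1-q_1)\}^{1/2}$. The moments of these laws give, for all $i,j$ and for $i\neq l$,
\begin{equation}\label{mom}
E(q_i-c)^2\le\frac{2cd}n,\qquad EB_{ij}^4\le C\Big(\frac cp\Big)^2,\qquad EQ_{il}^6\le C\Big(\frac{cd}n\Big)^3 .
\end{equation}

\begin{lemma}\label{le3}
Let Assumption (a) hold and $\liminf k/n^{3/4}>0$. Then $\max_iq_i=O_P(c)$, and the supremum of $x'Mx$ over unit vectors $x\perp\one$ is $O_P(c^2)$. If $k/n^{3/4}\to\infty$, the infimum is at least $c^2/50$ with probability tending to one.
\end{lemma}

\begin{proof}
We may write $U=G(G'G)^{-1/2}$, where $G$ is an $n\times k$ standard Gaussian matrix with rows $g_i'$. With probability tending to one, $\|G'G\|\le5n$, and also $\lambda_{\min}(G'G)\ge n/20$ if $k\le n/2$ \citep[Theorem II.13]{DS}. Moreover $\max_i\big||g_i|^2/k-1\big|\to0$ in probability. The upper bounds are trivial for $k>n/2$, and the bound on $\max q_i$ follows for $k\le n/2$.

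Put $Y_i=g_ig_i'-I_k$. For $x\perp\one$,
\[
x'Mx=\|U'\diag(x)U\|_F^2=\Big\|(G'G)^{-1/2}\sum_ix_iY_i\,(G'G)^{-1/2}\Big\|_F^2 .
\]
It remains to study the Gram matrix $(\langle Y_i,Y_j\rangle)$. Its diagonal entries are uniformly $k^2\{1+o_P(1)\}$. Let $\Theta$ be its off-diagonal part. The $Y_i$ are centred, and their covariance is twice the identity on the space of symmetric matrices. Hence
\[
E\Theta_{12}\Theta_{23}\Theta_{34}\Theta_{41}=8k(k+1),\qquad E\Theta_{12}^2=2k(k+1).
\]
Also $E\Theta_{12}^4\le Ck^4$, since all moments of a Gaussian polynomial of fixed degree are equivalent \citep[Chapter 5]{Janson}. Therefore $E\tr\Theta^4\le C(n^4k^2+n^3k^4)$, and $\|\Theta\|=O_P(n^{3/4}k)$. This is $O_P(k^2)$, and it is $o_P(k^2)$ if $k/n^{3/4}\to\infty$.
\end{proof}

We shall also use an algebraic identity. Let $\hat c=|e|^2/n$ and $e^{\circ2}=(e_i^2)$. For any $\mu\in\mathbb R^n$, with $\mu^\circ=\mu-\bar\mu\one$,
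\begin{equation}\label{id}
\sum_i(e_i^4-6\mu_ie_i^2+3\mu_i^2)=n\hat c^2(T-2)+3n(\hat c-\bar\mu)^2-6\mu^{\circ\prime}(e^{\circ2}-\mu)-3|\mu^\circ|^2 .
\end{equation}

\subsection{Proof of Lemma \ref{le1}}

After a linear change of covariates, $X$ has i.i.d.\ standard normal entries and first column $\xi$. The other columns are independent of $(\xi,\varepsilon)$. Given $(\xi,\varepsilon)$, therefore, $Q$ is a uniform projection of rank $k$ in $\xi^\perp$. It follows that $Qx_2$ can be represented as $b_1x_2+\sqrt{b_1(1-b_1)}\,x_3$. Since $e$ is a positive multiple of $Qx_2$, this gives the formula for $r$.

Condition also on $Qx_2$. The projection $Q-rr'/n$ has rank $k-1$ and annihilates $x_1,x_2,x_3$. Its law is invariant under the rotations fixing these vectors, so it is uniform in their orthogonal complement, of dimension $n-3$. Hence
\[
\frac{w'Qw}n=\big(\sqrt{b_1}\,m_2+\sqrt{1-b_1}\,m_3\big)^2+b_2\,(T-m_1^2-m_2^2-m_3^2).
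\]
Substituting this in $T(R^2-d)=cT-w'Qw/n$ yields (\ref{exact}). \qed

\subsection{Proof of Theorem \ref{th1}}

By passing to subsequences we may assume that all bounded numerical parameters converge. The vectors $\chi_i=(\xi_i,\varepsilon_i,z_i)'$ are i.i.d.\ and centred, with identity covariance and bounded fifth moments. Also $E\xi_1\varepsilon_1^2=a\rho$. With probability tending to one, $\xi$ and $\varepsilon$ are linearly independent and $(x_{1i},x_{2i},x_{3i})'=\Gamma\chi_i$. Here $\Gamma=I+O_P(n^{-1/2})$ is lower triangular, with
\[
\Gamma_{31}=-\overline{\xi z}+O_P(n^{-1}),\qquad \Gamma_{32}=-\overline{\varepsilon z}+O_P(n^{-1}).
\]
Put $\varsigma=\sqrt{2cd/n}$. Since $ncd\to\infty$, the variables $N_j=(c-b_j)/\varsigma$ are asymptotically standard normal. Moreover $b_j/c\to1$ and $(1-b_j)/d\to1$ in probability.

\emph{Part (i).} We have $w=b_1x_2^2+2\sqrt{b_1(1-b_1)}\,x_2x_3+(1-b_1)x_3^2-1$ coordinatewise. With $\tau=2+c^2\kappa\ge1/K$, the law of large numbers and Chebyshev's inequality give
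\[
T=\tau+o_P(1),\qquad m_2=c\gamma+o_P(1),\qquad m_1=b_1a\rho+O_P(n^{-1/2}).
\]
For $m_3$ we expand to first order in $\Gamma-I$. Up to $o_P(n^{-1/2})$,
\[
\overline{x_2^2x_3}=\overline{\varepsilon^2z}+a\rho\,\Gamma_{31}+\gamma\,\Gamma_{32},\qquad
\overline{x_2x_3^2}=\overline{\varepsilon z^2},\qquad \overline{x_3^3}=\overline{z^3},\qquad \overline{x_3}=\bar z .
\]
Therefore
\[
\sqrt n\,m_3=\frac1{\sqrt n}\sum_i\Big\{cz_i(\varepsilon_i^2-1-\gamma\varepsilon_i-a\rho\xi_i)+2\sqrt{cd}\,\varepsilon_iz_i^2+d(z_i^3-z_i)\Big\}+o_P(1).
\]
The three terms in braces are centred and uncorrelated, and Lyapunov's condition holds. The variance is
\[
V=c^2(\kappa+2-\gamma^2-a^2\rho^2)+12cd+10d^2=\tau-c^2\gamma^2+8d-c^2a^2\rho^2 .
\]
Next, $\hat\gamma=\sqrt{b_1}\,m_2+O_P(n^{-1/2})$. As $nc\to\infty$, we get $(p/k)\hat\gamma^2=c^2d\gamma^2+o_P(1)$. So the square root in the denominator of $Z_2$ equals $\omega+o_P(1)$.

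Now divide (\ref{exact}) by $\varsigma$. The last term is $O_P\{1/(n\varsigma)\}=o_P(1)$. Since $c^3a^2\rho^2/\varsigma=2\lambda_2$, we have $b_2m_1^2/\varsigma=2\lambda_2\{1+o_P(1)\}+o_P(1)$. Hence
\begin{equation}\label{Z2}
\{\omega+o_P(1)\}Z_2=(\tau-c^2\gamma^2)N_2+c^2\gamma^2N_1-\sqrt2\,c\gamma\sqrt n\,m_3+2\lambda_2\{1+o_P(1)\}+o_P(1).
\end{equation}
This proves the first claim. If $\lambda_2=O(1)$, then $ca\rho\to0$, because $\nu\to\infty$. The first three terms on the right are asymptotically independent and normal, with total variance
\[
(\tau-c^2\gamma^2)^2+c^4\gamma^4+2c^2\gamma^2V=\tau^2+16c^2d\gamma^2+o(1)=\omega^2+o(1).
\]
This proves the second claim.

\emph{Part (ii).} Let $H_3(x)=x^3-3x$ and $H_4(x)=x^4-6x^2+3$, and put $\tilde r_i=\sqrt{b_1}\,\varepsilon_i+\sqrt{1-b_1}\,z_i$. Then $r_i=\tilde r_i+D'\chi_i$ with $|D|=O_P(n^{-1/2})$. Since $\overline{r^2}=1$,
\[
T-2=\overline{H_4(r)}=\overline{H_4(\tilde r)}+4D'\,\overline{H_3(\tilde r)\chi}+O_P(n^{-1}).
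\]
Given $b_1$ and $\xi_i$, the variable $\tilde r_i$ is centred normal with variance $1+b_1\rho h(\xi_i)$. It follows that
\[
E\{H_4(\tilde r_i)\mid b_1\}=3b_1^2\rho^2,\qquad E\{H_3(\tilde r_i)\chi_i\mid b_1\}=(0,\,3b_1^{3/2}\rho^2,\,0)' .
\]
This gives $Z_1=\lambda_1\{1+o_P(1)\}+O_P(1)$. If $\lambda_1=O(1)$, then $c\rho\to0$. The term in $D$ is then $o_P(n^{-1/2})$, and the conditional variance of $H_4(\tilde r_i)$ tends to $24$. So $Z_1-\lambda_1\tod\mathcal N(0,1)$.

Finally $\gamma=0$ and $\kappa=3\rho^2$, so $\tau,\omega\to2$. If also $\lambda_2=O(1)$, then (\ref{Z2}) reads $Z_2=\lambda_2+N_2+o_P(1)$. The variable $N_2$ is independent of $r$, and hence of $Z_1$. \qed

\subsection{Proof of Lemma \ref{le2}}

The argument of $\psi$ is normal with covariance $\Omega=\sum_is_iu_iu_i'$, whose eigenvalues lie in $[s_-,s_+]$. Its density $\varphi_\Omega$ satisfies $\partial\varphi_\Omega/\partial s_i=\frac12(u_i'\nabla)^2\varphi_\Omega$. Put
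\[
S_A=\sum A_{i_1\cdots i_j}\,u_{i_1}^{\otimes2}\otimes\cdots\otimes u_{i_j}^{\otimes2},\qquad\text{so that}\qquad\|S_A\|_F^2=\langle A,M^{\otimes j}A\rangle .
\]
Differentiating under the integral sign,
\begin{equation}\label{deriv}
\langle A,\nabla^jF(s)\rangle=2^{-j}E\Big[\psi(\Omega^{1/2}\zeta)\,\mathcal H\big\{(\Omega^{-1/2})^{\otimes2j}S_A\big\}\Big].
\end{equation}
Part (i) follows from (\ref{herm}).

In (ii), $F$ is homogeneous of degree zero. By Euler's identity, contracting one index of $\nabla^jF(s)$ with $s$ gives $-(j-1)\nabla^{j-1}F(s)$. Write $I=\Pi+s\one'/(\one's)$. The matrix $\Pi$ maps into $\one^\perp$, and $\|\Pi\|\le C$. Also $|\one|/(\one's)\le Cn^{-1/2}\le Cc$. Insert this decomposition in each of the $j$ indices of $\nabla^jF$. The term with $j$ rank-one factors vanishes. A term with $l<j$ such factors has norm at most $Cc^l$ times the norm of $\nabla^{j-l}F$ restricted to $(\one^\perp)^{\otimes(j-l)}$. By (i), the latter is at most $Cc^{j-l}$. \qed

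\subsection{Two quartic forms}

For a symmetric matrix $A$ depending on $X$, let $H_A=\mathcal H(S_A)$, with $\zeta$ independent of $X$. The vector $e=U\zeta$ is the residual vector under $H_0$ with normal errors, and Wick's formula gives
\[
H_A=\sum_{i,j}A_{ij}\big\{(e_i^2-q_i)(e_j^2-q_j)-4Q_{ij}e_ie_j+2Q_{ij}^2\big\}.
\]
When $p\to\infty$ and $\liminf k/n^{3/4}>0$, we have $\|B\|/\nu\le\min(p,k)^{-1/2}$ and $c^2\min(p,k)\to\infty$. Hence
\begin{equation}\label{opF}
c\,\|A\|=o(c^2\|A\|_F)\qquad\text{for }A=I\text{ and }A=B .
\end{equation}

\begin{lemma}\label{le4}
Let Assumptions (a) and (d) hold and $\liminf k/n^{3/4}>0$. With $Z_1$ and $Z_2$ computed from $e=U\zeta$,
\[
H_I=\sqrt{24n}\;c^2\{Z_1+o_P(1)\},\qquad H_B=\sqrt8\,c^2\nu\,\{Z_2+o_P(1)\}.
\]
\end{lemma}

\begin{proof}
Put $\ell=e^{\circ2}-q$ and $q^\circ=q-c\one$. We have $\hat c-c=O_P(\sqrt{c/n})$, and $|q^\circ|^2=O_P(cd)$ by (\ref{mom}). If $x$ depends only on $X$, then $x'\ell$ is conditionally centred with variance $2x'Mx=O_P(c)|x|^2$. Identity (\ref{id}) with $\mu=q$ now gives $H_I=n\hat c^2(T-2)+O_P(c)$. The first claim follows from (\ref{opF}).

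For the second claim, write
\[
H_B=\ell'B\ell-4\{e'(B\circ Q)e-\tr(BM)\}-2\tr(BM).
\]
We show that $H_B=\hat c^2w'Bw+O_P(c\|B\|)$, treating the three terms in turn.

First, $\hat cw=\ell+g$, where $g=q^\circ-(\hat c-c)\one$ and $|g|^2=O_P(c)$. Each of $g'Bg$, $q^{\circ\prime}B\ell$ and $(\hat c-c)\one'B\ell$ is $O_P(c\|B\|)$ by the bounds above.

Second, the term in braces is conditionally centred. By (\ref{mom}), its conditional variance is at most
\[
2\|B\circ Q\|_F^2=2\sum_iq_i^2B_{ii}^2+2d^2\sum_{i\ne j}B_{ij}^4=O_P(c^3/d+c^2)=O_P(c^2\|B\|^2).
\]

Third, since $\tr B=0$,
\[
\tr(BM)=-d^{-1}\sum_i(q_i-c)^2(q_i+c)-d^{-1}\sum_{i\ne j}Q_{ij}^3 .
\]
The first part is $O_P(c)$. The law of $Q$ is invariant under sign changes of the coordinates, so the $Q_{ij}^3$, $i<j$, are centred and uncorrelated. By (\ref{mom}) the second part has variance at most $Cc^3d/n$.

Finally $w'Bw=nT(R^2-d)/d=\sqrt8\,\nu\{Z_2+o_P(1)\}$, by the proof of Theorem \ref{th1}. The claim follows from (\ref{opF}).
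\end{proof}

\subsection{Proof of Theorem \ref{th2}}

By Theorem \ref{th1}, the two tests have size $\alpha+o(1)$ and the stated powers, uniformly in the unknown parameters. Multiplying them by a factor $1-o(1)$ makes their level at most $\alpha$. It remains to bound the power of an arbitrary test. We call the two problems U and N, and put $\lambda=\lambda_2$ in U and $\lambda=(\lambda_1^2+\lambda_2^2)^{1/2}$ in N.

\medskip\noindent{\bf Step 1: reductions.}
Along subsequences we may assume that $\lambda$ converges, and the case of an infinite limit is trivial. Both $\pi_{\rm U}$ and $\pi_{\rm N}$ are non-increasing in $p$, because the statistician can append independent Gaussian columns to $X$. So the case $k/n^{3/4}\to0$ follows from the case $k=\lceil\epsilon n^{3/4}\rceil$ by letting $\epsilon\to0$. We may therefore assume $\liminf k/n^{3/4}>0$.

Under the hypotheses of the theorem, $\rho^2c^2\nu=O(1)$ in both problems, and $\rho^2c^2\sqrt n=O(1)$ in N. Consequently
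\[
\Delta=p^{-1/2}+\rho c\sqrt{n/p}+\rho\sqrt{c\log n}\to0 .
\]
Indeed, $\rho^2c^2n/p=\rho^2c^2\nu/\sqrt{cp}$ and $cp\to\infty$. Also $\rho^2c^{5/2}\le\rho^2c^2\nu/\sqrt n$, which together with $\rho\le\rho_0$ gives $\rho^2c=O(n^{-1/5})$.

We use only null laws that have densities, so we may assume that the test $\psi$ is invariant. Fix $\epsilon>0$. By Lemma \ref{le3} there is an $L$ such that the event
\[
\mathcal E=\big\{\max_iq_i\le Lc,\ \ x'Mx\le Lc^2|x|^2\text{ for all }x\perp\one\big\}
\]
has probability at least $1-\epsilon$ for large $n$. Replace $\psi$ by $\psi1_{\mathcal E}$, which costs at most $\epsilon$ in power. Let $F(s)$ be its rejection probability given $X$ when the errors are normal with variances $s$, and denote derivatives of $F$ by subscripts. By Lemma \ref{le2}, for every $X$ and on the whole range of variances allowed by Assumption (c),
\begin{equation}\label{flat}
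\|\nabla^jF(s)\|_F\le Cc^j,\qquad j=1,2,3 .
\end{equation}

\medskip\noindent{\bf Step 2: a prior.}
Following \citet{KS}, draw $v\in\mathbb R^p$ with density proportional to $(1+|v|^2)^{-n/2}$, which is integrable because $n>p$. Set $\Sigma^{-1}=I+vv'$. As a function of $v$, the likelihood of $X$ is proportional to $(1+|v|^2)^{n/2}e^{-|Xv|^2/2}$. Hence $v\mid X\sim\mathcal N\{0,(X'X)^{-1}\}$, and $\xi^*=d^{-1/2}Xv$ satisfies
\[
\xi^*\mid X\sim\mathcal N(0,I+B).
\]
The variable $b_0=v'\Sigma v=|v|^2/(1+|v|^2)$ has the ${\rm Beta}(p/2,k/2)$ law. Take $\theta=v/\sqrt{b_0}$, so that $\theta'\Sigma\theta=1$ and $\xi^*=\sqrt{b_0/d}\,X\theta$. Then
\[
E|\xi^*-X\theta|^2\le nE(b_0/d-1)^2\le2c/d .
\]
By (\ref{flat}), the average power under this prior is $EF\{1+\rho h(\xi^*)\}+O(\Delta)$, where $h$ acts coordinatewise. From now on $X$ has its marginal law under the prior. The projection $Q$ is still uniform.

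\medskip\noindent{\bf Step 3: a path from the null to the alternative.}
For $t\in[0,1]$ let $\xi\mid X\sim\mathcal N(0,\Lambda)$ and $s_i=1+\rho_th(\xi_i)$, where
\[
(\Lambda,\rho_t)=(I+tB,\ \rho)\ \text{ in U},\qquad(\Lambda,\rho_t)=(I+B,\ \rho\sqrt t)\ \text{ in N}.
\]
Put $\pi(t)=EF(s)$. In both problems $\pi(1)$ is the average power up to $O(\Delta)$. At $t=0$ the errors are i.i.d.\ and independent of $X$. Their law is normal in N, and in U it is that of $\{1+\rho h(N)\}^{1/2}N'$, which belongs to $\mathcal F$. Hence $\pi(0)\le\alpha$.

For a bounded continuous $f$, write $f^*=Ef(N)$. Stein's equation $x\phi_f(x)-\phi_f'(x)=f(x)-f^*$ has a solution with $\|\phi_f\|_\infty+\|\phi_f'\|_\infty\le C\|f\|_\infty$ \citep[Lemma 2.4]{CGS}. Gaussian integration by parts gives, conditionally on $X$ and for smooth bounded $G$ with bounded gradient,
\begin{equation}\label{stein}
E[\{f(\xi_i)-f^*\}G(\xi)]=(\Lambda_{ii}-1)E[\phi_f'(\xi_i)G]+\sum_l\Lambda_{il}E[\phi_f(\xi_i)\,\partial_lG].
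\end{equation}
In U, the Gaussian interpolation formula gives
\[
\pi'(t)=\frac{\rho^2}2E\sum_{i,j}B_{ij}h'(\xi_i)h'(\xi_j)F_{ij}+\frac\rho2E\sum_iB_{ii}h''(\xi_i)F_i .
\]
In N, we have $\pi'(t)=\rho(2\sqrt t)^{-1}E\sum_ih(\xi_i)F_i$, and (\ref{stein}) gives
\[
\pi'(t)=\frac{\rho^2}2E\sum_{i,j}(I+B)_{ij}\,\phi_h(\xi_i)h'(\xi_j)F_{ij}+\frac\rho{2\sqrt t}E\sum_iB_{ii}\phi_h'(\xi_i)F_i .
\]
By (\ref{flat}) and (\ref{mom}), the last term of each formula is $O(\rho c\sqrt{nc/p}/\sqrt t)=O(\Delta/\sqrt t)$.

\medskip\noindent{\bf Step 4: averaging the weights.}
Let $f$ be bounded and continuous, and let $g$ be bounded with a bounded continuous derivative. Let either $A=B$, or $A=I$ and $g=1$. We claim that
\begin{equation}\label{avg}
\Big|E\sum_{i,j}A_{ij}\{f(\xi_i)-f^*\}g(\xi_j)F_{ij}\Big|\le Cc^2\|A\|_F\,\Delta .
\end{equation}
By (\ref{stein}) with $G=g(\xi_j)F_{ij}(s)$, the expectation equals that of
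\begin{align*}
&\sum_{i,j}A_{ij}(\Lambda_{ii}-1)\phi_f'(\xi_i)g(\xi_j)F_{ij}+\sum_{i,j}A_{ij}\Lambda_{ij}\phi_f(\xi_i)g'(\xi_j)F_{ij}\\
&\qquad+\rho_t\sum_{i,j,l}A_{ij}\Lambda_{il}\phi_f(\xi_i)g(\xi_j)h'(\xi_l)F_{ijl}.
\end{align*}
The middle sum vanishes when $A=I$. From (\ref{mom}), the Cauchy-Schwarz inequality and $\nu^2=n^2c/p$, we obtain
\[
E\sum_{i,j}A_{ij}^2B_{ii}^2\le\frac{C\|A\|_F^2}p,\qquad
E\sum_{i,j}B_{ij}^2\Lambda_{ij}^2\le\frac{C\nu^2}p,\qquad
E\sum_{i,j,l}A_{ij}^2\Lambda_{il}^2\le\frac{Cn\|A\|_F^2}p .
\]
With (\ref{flat}), the three sums together are bounded in expectation by $Cc^2\|A\|_F(p^{-1/2}+\rho c\sqrt{n/p})$. This proves (\ref{avg}).

Applying (\ref{avg}) to $(f,g)$ and then to $(g,1)$, we may replace a weight $f(\xi_i)g(\xi_j)$ multiplying $B_{ij}F_{ij}$ by $f^*g^*$. Likewise, the weight $(\phi_hh')(\xi_i)$ multiplying $F_{ii}$ may be replaced by its Gaussian mean. Integration by parts gives $(h')^*=\phi_h^*=a$ and $(\phi_hh')^*=Eh^2(N)=1$. Since $\rho^2c^2\|A\|_F=O(1)$ in every case used,
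\begin{equation}\label{pi1}
\pi'(t)=\tfrac12E\langle A_*,\nabla^2F(s)\rangle+O(\Delta/\sqrt t),
\end{equation}
where $A_*=\rho^2a^2B$ in U and $A_*=\rho^2(I+a^2B)$ in N.

\medskip\noindent{\bf Step 5: an asymptotically normal score.}
On $\mathcal E$ the largest eigenvalue of $M$ is at most $Lc$. By the Courant-Fischer theorem the others are at most $Lc^2$. Therefore
\begin{equation}\label{SA}
\|S_A\|_F=\|M^{1/2}AM^{1/2}\|_F\le Lc^2\|A\|_F+3Lc\|A\| .
\end{equation}
By (\ref{opF}), $\|S_{A_*}\|_F\le C$ on $\mathcal E$.

Next we show that $\Omega=I+\rho_t\sum_ih(\xi_i)u_iu_i'$ satisfies
\begin{equation}\label{Om}
E\|\Omega-I\|1_{\mathcal E}\le C\rho\sqrt{c\log n}\le C\Delta .
\end{equation}
This is trivial if $c>1/2$. Otherwise write $\xi=\Lambda^{1/2}z$, where $z$ is standard normal and independent of $X$. The spectral decomposition of $B$ gives $\Lambda^{1/2}=(1+\alpha_1)I-\alpha_2Q$, with $0\le\alpha_1\le c$ and $0\le\alpha_2\le2$. On $\mathcal E$ the coordinates of $Qz$ have variances at most $Lc$, so
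\[
E\big(\max_i|\xi_i-z_i|\,\big|\,X\big)\le C\sqrt{c\log n}.
\]
As $h$ is Lipschitz, we may replace $\xi_i$ by $z_i$. For independent random signs $\epsilon_i$ and symmetric $k\times k$ matrices $A_i$,
\[
E\Big\|\sum_i\epsilon_iA_i\Big\|\le\Big\{2\log(2k)\,\Big\|\sum_iA_i^2\Big\|\Big\}^{1/2}
\]
\citep[Theorem 4.1.1]{Tropp}. Since $\|\sum_iq_iu_iu_i'\|\le Lc$, symmetrisation now gives (\ref{Om}).

We have $\|(\Omega^{-1/2})^{\otimes4}-I\|\le C\|\Omega-I\|$. Combining (\ref{pi1}), (\ref{deriv}), (\ref{herm}) and (\ref{Om}) yields
\begin{equation}\label{pi2}
\pi'(t)=E(\psi_tW)+O(\Delta/\sqrt t),\qquad\psi_t=\psi(X,\Omega^{1/2}\zeta),\qquad W=\tfrac18H_{A_*}.
\end{equation}
Here $0\le\psi_t\le1_{\mathcal E}$ and $E\psi_t=\pi(t)$. The variable $W$ does not depend on $t$, and $EW^21_{\mathcal E}\le C$. By Lemma \ref{le4}, $W=\lambda_2Z_2+o_P(1)$ in U, and $W=\lambda_1Z_1+\lambda_2Z_2+o_P(1)$ in N. The statistics here are evaluated under the normal null. Writing $\lambda$ also for its limit, Theorem \ref{th1}(ii) gives $W\tod\lambda N$.

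\medskip\noindent{\bf Step 6: the differential inequality.}
For every real $x$,
\[
E(\psi_tW)\le x\pi(t)+E\{(W-x)_+1_{\mathcal E}\}\le x\pi(t)+E(\lambda N-x)_++o(1).
\]
The second inequality follows from weak convergence and the bound on $EW^21_{\mathcal E}$. It is uniform for bounded $x$, because both expectations are Lipschitz in $x$.

Let $\pi_0(t)=\Phi(\lambda t-z_\alpha)$ and $x(t)=\lambda(z_\alpha-\lambda t)$. Direct calculation gives
\[
\pi_0'(t)=x(t)\pi_0(t)+E\{\lambda N-x(t)\}_+ .
\]
With (\ref{pi2}) we obtain, uniformly on $(0,1)$,
\[
(\pi-\pi_0)'(t)\le x(t)\,(\pi-\pi_0)(t)+o(1)\,t^{-1/2}.
\]
Since $\pi(0)\le\pi_0(0)$, Gr\"onwall's lemma gives $\pi(1)\le\Phi(\lambda-z_\alpha)+o(1)$. The guaranteed power of the original test is at most $\pi(1)+\epsilon+O(\Delta)$, and $\epsilon$ is arbitrary. \qed

\subsection{Proof of Theorem \ref{th3}}

\emph{Part (i).} We may take $\psi$ invariant. Let $F$ be as in Lemma \ref{le2}, so that $F(\one)\le\alpha$. The set $J=\{i:q_i\le2c\}$ has at least $n/2$ elements. The principal submatrix of $M$ on $J$ has trace $\sum_Jq_i^2\le2c^2n$, so at most $n/4$ of its eigenvalues exceed $8c^2$. There is therefore a subspace $\mathcal V\subset\one^\perp$, of dimension at least $n/4-1$, on which $x'Mx\le8c^2|x|^2$. If $\Pi$ is the orthogonal projection onto any subspace of $\mathcal V$, Lemma \ref{le2}(i) gives
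\[
|\langle\Pi,\nabla^2F(s)\rangle|\le C\{\tr(\Pi M\Pi M)\}^{1/2}\le Cc^2\sqrt n,\qquad s\in[1/2,3/2]^n .
\]

We now use the walk of \citet{LM}. Start a standard Brownian motion $\delta_t$ in $\mathcal V$ at zero. Whenever a coordinate reaches $\pm3\rho$, freeze it, and continue with increments in the subspace of $\mathcal V$ on which all frozen coordinates vanish. Stop at the first time $\tau$ at which at least $n/8$ coordinates are frozen. Before $\tau$ the subspace has dimension at least $n/8-1\ge n/16$. Thus
\[
\frac n{16}E\min(t,\tau)\le E|\delta_{\min(t,\tau)}|^2\le9n\rho^2,
\]
and $E\tau\le144\rho^2$. It\^o's formula gives $EF(\one+\delta_\tau)\le\alpha+C\rho^2c^2\sqrt n$. The profile $\one+\delta_\tau$ has mean one and entries in $[1/2,3/2]$, and $|\delta_\tau|^2\ge9n\rho^2/8$. So it lies in $\mathcal S(\rho)$, which proves (i).

\emph{Part (ii).} Since $\rho$ is bounded, $k/n^{3/4}\to\infty$. Normalise $s=\one+\delta$, with $\delta\perp\one$ and $|\delta|^2\ge n\rho^2$. Given $X$, we have $e=U\Omega^{1/2}\zeta$ with $\|\Omega\|\le3$, and the variances of the $e_i$ form the vector $\mu=Ms=q+M\delta$.

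Apply (\ref{id}) with this $\mu$. Its left side is $\mathcal H\{(\Omega^{1/2})^{\otimes4}S_I\}$, which is $O_P(c^2\sqrt n)$ by (\ref{herm}) and (\ref{SA}). For $x$ depending only on $X$, the conditional variance of $x'e^{\circ2}$ is at most $Cx'Mx=O_P(c)|x|^2$. Hence $n(\hat c-\bar\mu)^2=O_P(c)$ and $\hat c=O_P(c)$, and
\[
n\hat c^2(T-2)=3|\mu^\circ|^2+O_P(\sqrt c\,|\mu^\circ|)+O_P(c^2\sqrt n).
\]
By Lemma \ref{le3} and (\ref{mom}), with probability tending to one,
\[
|\mu^\circ|\ge\frac{\delta'\mu}{|\delta|}\ge\frac{\delta'M\delta}{|\delta|}-|q-c\one|\ge\frac{c^2\rho\sqrt n}{50}-O_P(\sqrt c).
\]
By hypothesis $c^4\rho^2n\gg c^2\sqrt n\gg c$. Therefore $n\hat c^2(T-2)/(c^2\sqrt n)\to\infty$ in probability, and so $Z_1\to\infty$. \qed

\end{document}
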